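# Multiplier Windup in Successive Convexification: When SCvx\* Guarantees Feasibility on Regular Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the parameters for which SCvx\*, the augmented Lagrangian version of successive convexification, always drives the constraint violation to zero. We consider smooth problems whose linearized constraints are uniformly solvable, and a positive step acceptance threshold. The guarantee holds if and only if the trust region radius has no positive floor, the penalty weight has no cap, and the weight grows by a factor $\beta>2$ per multiplier update. Necessity is shown on a three-variable problem. With neither floor nor cap, and from a set of initial guesses of positive measure, the violation is unbounded for $\beta<2$ and oscillates forever at the published value $\beta=2$. For $\beta>2$ it decays no faster than a power of the number of updates. The cause is windup of the multipliers inside a collapsed trust region. With neither floor nor cap, resetting the radius at each update gives geometric decay for every $\beta>1$.

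## I. Introduction

This paper examines how far the feasibility guarantee of SCvx\* [1] extends. SCvx\* places the trust region iteration of SCvx [2] inside the augmented Lagrangian (AL) method, and it is used in current work on trajectory optimization [3]. It updates the multipliers whenever an accepted step changes the penalized cost by less than a tolerance. Theorem 3 of [1] asserts global convergence to a feasible local optimum for every growth factor $\beta>1$ of the penalty weight.

Errors in the convergence proof of SCvx are identified in [4], which does not treat multiplier updates. The classical AL method [5] updates at approximately stationary points, and its global theory usually relies on safeguards for the multipliers [6], [7]. The closest counterexample we know is due to Kanzow and Steck [8]. They show that the method can fail without safeguards, using a constraint whose gradient vanishes at an infeasible point. Under regularity conditions that extend to infeasible points, convergence results are available without safeguards [9].

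We show that SCvx\* can fail even on such regular problems. A small change in cost may indicate a small trust region rather than stationarity. If the radius collapses while a constraint has residual $A$, then many updates occur at almost the same point. They drive the ratio of multiplier to weight toward $A/(\beta-1)$, and the next penalized minimizer has residual close to $-A/(\beta-1)$. This is a form of integrator windup [10]. The main work is to prove that the collapse can recur forever, on a fixed problem and for many initial guesses.

Under Assumption 1 below, and with a positive acceptance threshold, this paper establishes three results:

1. an explicit problem on which SCvx\* freezes, diverges or oscillates, depending on its parameters (Theorem 1);
2. a necessary and sufficient condition on the parameters for the feasibility guarantee (Theorem 2); and
3. a sublinear lower bound on the rate where the guarantee holds, and a modification that gives a linear rate when there is no floor or cap (Theorem 3).

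The positive results concern feasibility only. All statements assume exact arithmetic.

## II. Preliminary

### A. Problem Statement

Following [1], we collect the states and controls in a vector $z$. The function $g$ contains the dynamics, and the closed convex set $Z$ contains the constraints that every subproblem imposes exactly.

**Problem 1 (Non-convex problem).**
$$
\min_{z\in Z}\ f_0(z)\quad\text{s.t.}\quad g(z)=0,\quad h(z)\le 0 .
$$

Write $v(z)=(g(z),[h(z)]_+)$ and $\chi(z)=\|v(z)\|$, where $\|\cdot\|$ is the Euclidean norm.

**Assumption 1 (Regularity).** On $Z$, the cost $f_0$ is convex, Lipschitz and bounded below, and the Jacobians of $g$ and $h$ are bounded and Lipschitz. There is $K\ge1$ such that every $z\in Z$ admits $d$ with
$$
z+d\in Z,\quad \|d\|_\infty\le K\chi(z),\quad g(z)+\nabla g(z)d=0,\quad h(z)+\nabla h(z)d\le0 .
$$

In particular, $\chi$ has no infeasible stationary point on $Z$.

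### B. The SCvx\* Algorithm

The parameters satisfy
$$
0<\rho_0<\rho_1<\rho_2<1,\quad \alpha_1,\alpha_2,\beta>1,\quad 0<\gamma<1,\quad 0\le r_{\min}<r_{\max}<\infty,\quad w_{\max}\le\infty .
$$
The formulation in [1] has $r_{\min}>0$, and we also allow $r_{\min}=0$. A run starts from $\bar z^{(1)}\in Z$, a radius $r^{(1)}\in(0,r_{\max}]$ and a finite weight $w^{(1)}\in(0,w_{\max}]$, with $\lambda=\mu=0$ and $\delta=\infty$.

Put $s=(\lambda,\mu)/w$ and $\varepsilon=\delta/w$. The penalized cost is
$$
J(z)=f_0(z)+w\left(s\cdot v(z)+\tfrac12\chi(z)^2\right).
$$
Its convex model $L$ is obtained by linearizing $g$ and $h$ at the reference point $\bar z$. One iteration has four parts.

1. Minimize $L$ over $z\in Z$ with $\|z-\bar z\|_\infty\le r$, obtaining $z_*$. Set $\Delta J=J(\bar z)-J(z_*)$, $\Delta L=J(\bar z)-L(z_*)$ and $\rho=\Delta J/\Delta L$.
2. If $\rho\ge\rho_0$, *accept* the step: $\bar z\gets z_*$.
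3. If the step is accepted and $|\Delta J|<\delta$, perform an *update*:
$$
\lambda\gets\lambda+wg(z_*),\quad \mu\gets[\mu+wh(z_*)]_+,\quad w\gets\min\{\beta w,w_{\max}\}.
$$
The first update sets $\delta$ to $\delta_1=|\Delta J|$. Each later update multiplies $\delta$ by $\gamma$.
4. Replace $r$ by $\max\{r/\alpha_1,r_{\min}\}$ if $\rho<\rho_1$, and by $\min\{\alpha_2r,r_{\max}\}$ if $\rho\ge\rho_2$.

Two conventions remove degenerate cases. If $\Delta L=0$, we take $z_*=\bar z$ and $\rho=1$. If $\delta_1=0$, we replace it by any positive number. Neither case occurs in our examples. The stopping test is omitted (see Remark 1).

A choice of parameters has the **feasibility guarantee** if $\chi(\bar z^{(k)})\to0$ for every problem satisfying Assumption 1 and every start $(\bar z^{(1)},r^{(1)},w^{(1)})$.

## III. The Proposed Example

### A. The Problem and Its Convex Subproblem

Fix $q\in(0,1)$ with $q^4>1-\rho_0$. Let $\phi:\mathbb R\to[0,1]$ be smooth, even and nondecreasing on $[0,\infty)$. Require $\phi(u)=qu^2/2$ for $|u|\le1$, and let $\phi$ be constant for $|u|\ge3/2$.

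**Problem 2 (Windup example).** With $Z=\mathbb R\times[-2,2]^2$,
$$
\min_{(x,u,\tau)\in Z}\ \tfrac12u^2+\tau\quad\text{s.t.}\quad g=x=0,\quad h=\phi(u)-\tau\le0 .
$$

Here $g$ is, up to sign, the dynamics defect of a one-step integrator with input $x$ and both endpoints fixed at zero. The variable $\tau$ moves the non-convex cost $\phi$ into a constraint, as recommended in [1, footnote 1]. The resulting cost is convex but not strictly convex, as in both examples of [1].

Assumption 1 holds with $d=(-x,0,[h]_+)$. The gradients of $g$ and $h$ are independent everywhere. The origin is the only KKT point, with $(\lambda,\mu)=(0,1)$, and it satisfies the second-order sufficient condition. The AL method with exact minimization and $w^{(1)}\ge1$ finds it in two outer iterations.

Define
$$
y=x+\lambda/w,\qquad \Psi(h)=-h+\mu[h]_++\tfrac w2[h]_+^2 .
$$
For $|u|\le1$, up to a constant,
$$
J=\tfrac w2y^2+\tfrac{1+q}2u^2+\Psi(h).
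$$

**Lemma 1 (Trial step).** *Suppose $\mu\ge1$, $|u|\le1/2$ and $0\le h\le r/2$ at the reference point. The subproblem has a unique solution. It moves $x$ against the sign of $y$, and $u$ against the sign of $u$, by*
$$
a_x=\min\{r,|y|\},\qquad a_u=\min\{r,(1+q)|u|\}.
$$
*The new value of $h$ is $qa_u^2/2$, and*
$$
\begin{aligned}
\Delta L&=wa_x\left(|y|-\tfrac12a_x\right)+a_u\left((1+q)|u|-\tfrac12a_u\right)+\Psi(h),\\
\Delta L-\Delta J&=\tfrac12qa_u^2+\Psi\left(\tfrac12qa_u^2\right).
\end{aligned}\tag{1}
$$
*If also $\mu\le2$ and $wu^2\le1$, then $\Delta L-\Delta J\le2a_u^2$.*

*Proof.* Let $(d_x,d_u,d_\tau)$ be the step, and use $\tilde h=h+qu\,d_u-d_\tau$ as a variable in place of $d_\tau$. Up to a constant,
$$
L=\tfrac w2(y+d_x)^2+(1+q)u\,d_u+\tfrac12d_u^2+\Psi(\tilde h).
$$
Since $\mu\ge1$, the function $\Psi$ has its unique minimum at $0$. Minimizing subject only to $|d_x|,|d_u|\le r$ therefore gives the stated step. It stays in $Z$ and has $|d_\tau|=|h+qu\,d_u|\le r$, so it solves the subproblem. Substitution gives (1). The last claim follows from $wa_u^2\le4$. ∎

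These steps never increase $|u|$. We call a step *unclipped* if $a_u=(1+q)|u|$, in which case it sends $u$ to $-qu$.

### B. Rest States

A *rest state* is a state of the algorithm in which $y=0$, $A=|x|>0$, $U=|u|>0$, and
$$
h=\frac{(1+q)^2U^2}{2q},\qquad r\ge(1+q)U,\qquad 1\le\mu\le2-\frac{\delta}{2\delta_1}.\tag{2}
$$
We call $A$ its *amplitude*. The conditions on $h$ and $r$ hold after any unclipped step of Lemma 1 with $\rho\ge\rho_2$.

Let $n_0$ be the least $n\ge1$ such that $Y=\alpha_2+\dots+\alpha_2^n$ satisfies $\min\{\alpha_2Y,\alpha_2^{2n}\}>Y+1$. It exists because $\alpha_2>1$. For the rest of this section, assume
$$
r^{(1)}\le\alpha_2^{-n_0}r_{\max}.\tag{3}
$$
The values $\alpha_2=3$, $r^{(1)}=0.1$ and $r_{\max}=10$ of [1] satisfy (3), with $n_0=1$.

**Lemma 2 (First rest state).** *There is $w_0\ge\max\{8,4/(1-\rho_2)\}$, independent of $w_{\max}$, with the following property. For $w^{(1)}\ge w_0$ there is a nondegenerate compact interval $I$ such that, for small $b>0$, every run from*
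$$
Q_b=I\times[-b,b]^2
$$
*with $u\ne0$ reaches a rest state after $n_0+1$ steps. All these steps have $\rho\ge\rho_2$, and only the first updates. At the rest state $U\le b$, while $A$ and $\varepsilon$ lie between positive constants independent of $b$.*

*Proof.* Write $r=r^{(1)}$ and $\beta_1=\min\{\beta,w_{\max}/w^{(1)}\}$. First consider the variable $x$ alone, started at $x_0=r+\beta_1Yr/(\beta_1+1)$. The first step has length $r$ and updates. It leaves $y=Yr$ and
$$
\varepsilon=\frac{Yr^2}{\beta_1+1}+\frac{r^2}{2\beta_1}\le\tfrac12(Y+1)r^2 .
$$
The next $n_0$ steps have lengths $\alpha_2^ir$, $1\le i\le n_0$, and
$$
\Delta J/w\ge\tfrac12r^2\alpha_2^i\left(\alpha_2^i+\dots+\alpha_2^{n_0}\right)\ge\tfrac12r^2\min\{\alpha_2Y,\alpha_2^{2n_0}\}>\varepsilon .
$$
The second inequality holds because its left side is concave in $\alpha_2^i$. None of these steps updates, and they end at $y=0$ with $A=(x_0-r)/\beta_1$. The strict inequalities persist, uniformly in $\beta_1$, on a short interval $I$ to the left of $x_0$.

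Now include $(u,\tau)$, with $w^{(1)}$ large and $b\le1/w^{(1)}$ small. In the first step $\mu=0$, and the proof of Lemma 1 applies with minimizer $\tilde h=1/w^{(1)}$. The first update gives $\mu=1+w^{(1)}qa_u^2/2\in[1,3/2]$. Lemma 1 applies from then on, and all steps are unclipped. The pair $(u,\tau)$ changes each $\Delta J/w$ and $\Delta L/w$ by $O((w^{(1)})^{-2})$. The pattern above is therefore unchanged, and $\rho\ge\rho_2$. ∎

**Lemma 3 (Rejection).** *At a rest state with $U\le q/2$, the trial step is rejected for every radius $r\ge(1+q)U$.*

*Proof.* Lemma 1 applies with $a_x=0$ and $a_u=(1+q)U$. By (2), the new value of $h$ is $q^2h$. Thus $\Delta L=a_u^2/2+\Psi(h)$ and
$$
\Delta L-\Delta J=\tfrac12qa_u^2+\Psi(q^2h)\ge q^4\Delta L .
$$
Hence $\rho\le1-q^4<\rho_0$. ∎

The rejection of steps that would converge is reminiscent of the Maratos effect [11]. Here the same steps in $u$ are accepted while $x$ is moving, so $U$ is very small by the time $x$ stops.

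### C. Collapse and Windup

Let $r_{\min}=0$. In the rest of this section, $C$ and $c$ denote positive constants that may depend on the parameters, $q$, $r^{(1)}$ and $w^{(1)}$. They do not depend on $b$, on the rest state, or on the integer $N$ below. Put
$$
\Lambda=(2\alpha_2\beta/\gamma)^2,\qquad \kappa=\frac{\log(1/q)}{\log\alpha_2},\qquad B=\min\{1,A\}.
$$
A rest state has *depth* $N$ if
$$
UA\le\Lambda^{-N}\varepsilon,\qquad \varepsilon\le\gamma^{-N/2}B^2 .\tag{4}
$$
These inequalities imply $U\le\Lambda^{-N/2}B$.

**Lemma 4 (One swing).** *There is $N_0$ such that a run of Lemma 2 behaves as follows from any rest state of depth $N\ge N_0$.*

*(i) After some rejections, a step is accepted that leaves $x$ unchanged and updates.*

*(ii) Then $x$ moves monotonically, in $n$ trial steps with radii $r_{i+1}=\min\{\alpha_2r_i,r_{\max}\}$, to a point of opposite sign and magnitude $A'$. Steps $1,\dots,n-1$ are accepted and move $x$ by $r_i$. Exactly the first $m$ of them update, where $m\ge N$.*

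*(iii) Let $p_i=r_1+\dots+r_i$, let $w_i$ be the weight at step $i$, and let $\varepsilon'$ be the value of $\varepsilon$ after step $m$. Then*
$$
A'=\sum_{i=1}^m\frac{w_i}{w_{m+1}}(A-p_i)=GA(1-e),\qquad G=\sum_{i=1}^m\frac{w_i}{w_{m+1}},\tag{5}
$$
*where $1/\beta\le G\le m$ and $0\le e\le\min\{1/2,\,C\varepsilon'/A^2\}$.*

*(iv) Call the swing clean if step $n$ moves $x$ by at least $2\sqrt{\varepsilon'}$. In that case step $n$ has $\rho\ge\rho_2$ and does not update. Unless $u$ has become zero, it ends at a rest state with*
$$
U'A'\le C(\varepsilon'/A^2)^\kappa\,\varepsilon' .\tag{6}
$$

*Proof.* By symmetry, take $x=A$. We use the bounds $1\le\mu\le2$ and $wU^2\le1$ at each iteration and verify them inductively in Step 3. Every radius below is at least $cU$, while $0\le h\le CU^2$. Lemma 1 therefore applies when $N_0$ is large.

*Step 1: collapse.* By Lemma 3, steps are rejected until $r<2U$. If $r\le(1-\rho_0)U/4$, then $\Delta L\ge rU/2$ and $\Delta L-\Delta J\le2r^2$, so the step is accepted. The first accepted step thus has radius between $cU$ and $2U$. It satisfies
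$$
\Delta J\le CU^2\le CUA\le C\Lambda^{-N}\varepsilon<\delta ,
$$
so it updates. Afterwards $\lambda=0$, because $y$ was zero, and $cU\le r_1\le CU$.

*Step 2: windup.* Call a step *full* if $r\le y$. A full step has $\Delta L\ge wry/2$ and $\Delta L-\Delta J\le2r^2$. Using $w\ge w_0$, $U\le Cr$ and (1), we obtain
$$
\rho\ge\rho_2,\qquad \Delta J/w\ge ry/4,\qquad |\Delta J/w-ry|\le Cr^2 .\tag{7}
$$
So the radii grow as stated.

Let $r_*=c_*B$, with a constant $c_*$ so small that $r_i\le r_*$ implies the following two facts.

- We have $r_{i+1}=\alpha_2r_i$ and $p_{i+1}\le A/2$. Hence steps $i$ and $i+1$ are full, with $y\ge x\ge A/2$.
- If step $i$ does not update, then step $i+1$ has a larger $\Delta J$. This follows from (7), since $r$ is multiplied by $\alpha_2$ while $y$ decreases only by $r_i$.

For $i\le N$ we have $r_i\le C\alpha_2^N\Lambda^{-N/2}B\le r_*$ and $y\le iA$. With $\varepsilon$ denoting its value at the rest state,
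$$
\Delta J/w\le Ci\alpha_2^iUA\le C\Lambda^{-N/2}(\gamma/\beta)^i\varepsilon.\tag{8}
$$
The current value of $\delta/w$ is at least $(\gamma/\beta)^i\varepsilon$. So the first $N$ steps all update.

After them, $\delta/w\le\gamma^{N/2}B^2<r_*^2/4$. By (7), no full step with $r>r_*$ updates. Together with the second fact above, this shows that the updating full steps form an initial segment $1,\dots,m$, with $r_m\le r_*$.

An update at step $i\le m$ requires $r_iA/8\le\Delta J/w<\delta/w$. Therefore
$$
r_iA\le C\,\delta/w\ \text{ just after step } i,\qquad\text{and}\qquad c\,\alpha_2^mUA\le r_mA\le C\varepsilon'.\tag{9}
$$
Summing the updates gives $\lambda/w=A'$, with $A'$ as in (5). The bound on $e$ follows from $p_m\le\min\{A/2,Cr_m\}$. The remaining steps take $x$ to $-A'$, and $n$ is the first index with $p_n\ge A+A'$.

*Step 3: the standing bounds.* By (4) and (9), the bound $UA\le C\delta/w$ holds initially and after each update. Hence
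$$
wU^2\le C\delta\,U/A\le C\delta\Lambda^{-N/2}.\tag{10}
$$
Since $\delta\le\delta_1\le C$, this is at most $1$ for large $N_0$. An update adds a number in $[0,2wU^2]$ to $\mu$. For large $N_0$ this is at most $(1-\gamma)\delta/(2\delta_1)$, which preserves the bounds on $\mu$ in (2).

*Step 4: arrival.* In a clean swing, step $n$ has $\Delta L\ge2w\varepsilon'=2\delta$. By (10), it also has $\Delta L-\Delta J\le8U^2\le C\delta\Lambda^{-N/2}$. Thus $\rho\ge\rho_2$ and $\Delta J>\delta$.

Since $r_1\ge cU$, all steps after a bounded number are unclipped. The swing therefore ends at a rest state if $u\neq0$, with $U'\le Cq^nU$. From $A\le p_n\le C\alpha_2^nr_m$ and (9), we get $q^n\le C(\varepsilon'/A^2)^\kappa$. Finally,
$$
U'A'\le Cq^n\,m\,UA\le Cq^n\,m\alpha_2^{-m}\varepsilon'\le Cq^n\varepsilon',
$$
which proves (6). ∎

Inequality (6) shows that a clean swing prepares the next collapse. It remains to show that most runs have only clean swings.

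**Theorem 1 (Freezing, Divergence and Oscillation).** *Apply SCvx\* to Problem 2 under (3), with $w^{(1)}\ge w_0$.*

*(a) Let $r_{\min}>0$. For small $b$, every run from $Q_b$ with $u\ne0$ eventually stays at one infeasible reference point.*

*(b) Let $r_{\min}=0$. For a fraction of $Q_b$, by volume, that tends to one as $b\to0$, the run passes through infinitely many rest states joined by clean swings. Their amplitudes satisfy*
$$
\begin{aligned}
&A_j\to\infty &&\text{if } w_{\max}<\infty,\\
&(\beta-1)^jA_j\to A_\infty\in(0,\infty) &&\text{if } w_{\max}=\infty.
\end{aligned}
$$
*The number of updates before the $j$-th rest state grows at least geometrically in $j$.*

*Proof.* For (a), take $2b\le\min\{q,r_{\min}\}$. At the first rest state the radius can never fall below $(1+q)U$. By Lemma 3, every later step is rejected.

For (b), each step maps $u$ to $-qu$ or to $u\pm r$, with $r$ in a fixed countable set. Only countably many initial values of $u$ can therefore lead to $u=0$, and we exclude them. Index the rest states and swings by $j\ge1$, and put $M_j=m_1+\dots+m_j$. By Lemma 2, the depth of the first rest state tends to infinity as $b\to0$. So does $m_1$.

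*Clean swings repeat.* Suppose the first $j$ swings start at depth at least $N_0$ and are clean. Then $A_{i+1}\ge A_1(2\beta)^{-i}$ for $i\le j$, and $\varepsilon_{j+1}\le C\gamma^{M_j}$. Since $M_j\ge jN_0$, enlarging $N_0$ once gives
$$
\varepsilon_{j+1}\le\gamma^{M_j/2}\min\{1,A_j,A_{j+1}\}^2 .\tag{11}
$$
By (6) and (11), rest state $j+1$ has depth $\lceil c_1M_j\rceil$ for a constant $c_1>0$, provided $m_1$ is large. This depth is at least $N_0$ for small $b$. Induction now gives, for as long as the swings are clean,
$$
m_{j+1}\ge c_1M_j,\qquad M_j\ge(1+c_1)^{j-1}m_1 .\tag{12}
$$
By (11) and (12), the errors in (5) satisfy $\sum_je_j\le1/2$ for small $b$. Thus the ratio
$$
\frac{A_{j+1}}{A_1G_1\cdots G_j}\quad\text{is nonincreasing and lies in }[1/2,1].\tag{13}
$$

Without a cap, $G_j=(1-\beta^{-m_j})/(\beta-1)$, and $\sum_j\beta^{-m_j}<\infty$. With a cap and small $b$, the cap is reached at least three updates before the first windup ends, so $G_j\ge3$ for all $j$. Hence the conclusions of (b) hold whenever all swings are clean.

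*Most runs have only clean swings.* Fix the initial $(u,\tau)$. A *cell of level $j$* is the set of $x_0\in I$ whose first $j$ swings are clean and have prescribed counts $m$ and $n$. The only cell of level zero is $I$.

Consider a cell of level $j-1$. The decisions during a collapse do not depend on $x$, and all other steps have $\rho\ge\rho_2$. So the sequence $p_i$ of swing $j$ is the same throughout the cell.

Fix also $m_j=m$. By (5), $A_j$ and $A_{j+1}$ are affine functions of $x_0$ with positive slopes. The slope of the travel distance $D_j=A_j+A_{j+1}$ is at least $\beta^{-j}$.

On the cell, $A_j$ varies by at most $C$. For $j=1$ this is clear. For $j>1$ it holds because $D_{j-1}$ is confined to one interval $(p_{n-1},p_n]$ of the previous swing, which has length at most $r_{\max}$. So $D_j$ varies by at most $Cm$. By (13), it also varies by at most a constant factor.

The $p_i$ grow at least geometrically until their increments reach $r_{\max}$. Consequently the range of $D_j$ meets at most $Cm$ intervals $(p_{n-1},p_n]$. Each such interval yields at most one cell of level $j$. It also yields a set of $x_0$ on which swing $j$ is not clean, of measure at most $C\beta^j\gamma^{M_j/2}$.

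Let $\underline m$ be a common lower bound for all $m_j$. By (12), we may take $\underline m\to\infty$ as $b\to0$. Summing over all cells bounds the measure of the exceptional $x_0$ by
$$
C\sum_{j\ge1}\Big(C\sum_{m\ge\underline m}m\gamma^{m/2}\Big)^j .
$$
This tends to zero uniformly in the initial $(u,\tau)$. Fubini's theorem completes the proof. ∎

**Remark 1 (Stopping test).** In part (b) with $\beta\le2$ or a cap, the amplitudes are bounded away from zero. By Lemma 2 and Step 2 of Lemma 4, every trial step then has $\chi(z_*)\ge c$ or $\Delta J\ge c$. The stopping test of [1] is therefore never met if its tolerances are small.

**Remark 2 (Initial weight).** Multiplying $f_0$ by $\sigma>0$ has the same effect on the iterates as dividing $w^{(1)}$ and $w_{\max}$ by $\sigma$. Theorem 1 thus applies to any initial weight after rescaling the cost.

## IV. Convergence Analysis

Section IV-A shows that Theorem 1 covers every parameter choice for which the guarantee fails. Section IV-B treats the rate.

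We analyze SCvx\* together with a *reset variant*. Fix $\hat r\in(0,r_{\max}]$. At the end of each iteration that updates, this variant replaces $r$ by $\max\{r,\hat r\}$. Such resets are a standard trust region device; see, for example, [12].

### A. Convergence

In Lemmas 5–7, Assumption 1 holds, $r_{\min}=0$ and $w_{\max}=\infty$. They apply to both variants. A subscript $k$ denotes the value at the start of iteration $k$, and constants may depend on the run.

Smoothness and $r\le r_{\max}$ give
$$
|\Delta L-\Delta J|/w\le Cr^2\left(1+\chi+\|s\|\right).\tag{14}
$$

**Lemma 5.** *Infinitely many updates occur. In particular, $w_k\to\infty$ and $\delta_k\to0$.*

*Proof.* If $\Delta L>0$ at radius $r$, convexity gives a predicted reduction of at least $(r'/r)\Delta L$ at radius $r'<r$. By (14), every sequence of rejections ends. An accepted step that does not update lowers $J$ by at least $\delta>0$. For fixed multipliers and weight, $J$ is bounded below, so an update must follow. ∎

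Define
$$
E=\min\{\chi,\ \chi+s\cdot v/\chi\},
$$
with $E=0$ if $\chi=0$. For $\theta\ge0$,
$$
E\le\theta\quad\Longrightarrow\quad \chi\le\|s\|+\theta\ \text{ and }\ \|v+s\|\le\|s\|+\theta.\tag{15}
$$
This is clear if $\chi\le\theta$. Otherwise $\chi^2+s\cdot v\le\theta\chi$. That gives the first bound, and also $\|v+s\|^2\le\|s\|^2+2\theta\chi-\chi^2\le\|s\|^2+\theta^2$.

Let $R_k=\max_{i\le k}\|s_i\|$ and $\theta_k=C_*(1+R_k)w_k^{-1/2}$, where $C_*\ge1$ is a large constant. Call iteration $k$ *settled* if $E_k\le\theta_k$.

**Lemma 6.** *For every sufficiently late iteration $k$ that updates, there is a settled iteration $l\le k$ with*
$$
\|v_k-v_l\|\le Cw_k^{-1/2}.
$$
*Moreover, $l\to\infty$ as $k\to\infty$. In the reset variant, $s_l=s_k$ and $w_l=w_k$.*

*Proof.* Consider a late unsettled iteration. Put $\ell=\min\{E,r/K\}$ and $t=\ell/\chi\le1$. With $d$ from Assumption 1, the step $td$ is admissible. It changes the linearized $g$ to $(1-t)g$, and the linearized $[h]_+$ to at most $(1-t)[h]_+$. Since $\mu\ge0$ and $E>w^{-1/2}$,
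$$
\Delta L/w\ge\ell E-\tfrac12\ell^2-C\ell/w\ge\tfrac14\ell E .\tag{16}
$$
This has two consequences.

First, suppose $r\le w^{-1/2}$. Then $\ell=r/K$. Combining (14), (16) and $\chi\le E+\|s\|$ gives
$$
1-\rho\le Cr\left(1+\frac{2(1+R)}E\right)\le C\left(w^{-1/2}+\frac2{C_*}\right).
$$
The constant $C$ does not depend on $C_*$. So $\rho\ge\rho_2$ once $C_*$ and $w$ are large.

Second, suppose the iteration updates. Then $\Delta L<\delta/\rho_0$, so (16) gives $\ell\le C\delta w^{-1/2}$. Since $\delta\to0$, a late update of this kind has $r<w^{-1/2}/\alpha_1$.

Now let iteration $k$ update. If it is settled, take $l=k$. Otherwise $r_k<w_k^{-1/2}/\alpha_1$, and we move backward from $k$. Whenever $r_{i+1}\le r_k$, we have $r_i\le\alpha_1r_{i+1}<w_i^{-1/2}$. If iteration $i$ is late and unsettled, the first consequence then gives $r_{i+1}=\alpha_2r_i$, and the argument continues.

All radii met in this way are below $w_k^{-1/2}$. For large $k$, the chain therefore cannot reach any fixed iteration. It ends at a settled $l$, with $l\to\infty$. Summing the geometric radii gives $\|\bar z^{(k)}-\bar z^{(l)}\|_\infty\le Cr_k$, and $v$ is Lipschitz.

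In the reset variant, $r_{l+1},\dots,r_k$ are all below $\hat r$. So none of the iterations $l,\dots,k-1$ updates. ∎

**Lemma 7.** *If $\beta>2$, then $s_k\to0$ and $\chi_k\to0$. In the reset variant, this holds for every $\beta>1$.*

*Proof.* Let iteration $k$ update. The update rule gives $\beta\|s_{k+1}\|\le\|v_{k+1}+s_k\|$. The step does not increase $J$, and it changes $f_0$ by at most a constant. Hence
$$
\beta\|s_{k+1}\|\le\|v_k+s_k\|+Cw_k^{-1/2}.
$$
Lemma 6 and the first bound in (15) yield
$$
\beta\|s_{k+1}\|\le\|s_k\|+\|s_l\|+o(1)(1+R_k).\tag{17}
$$
If $\beta>2$, this shows first that $R_k$ is bounded. It then shows that $S=\limsup\|s_k\|$ satisfies $\beta S\le2S$, so $S=0$.

In the reset variant, the second bound in (15) gives instead
$$
\beta\|s_{k+1}\|\le\|s_k\|+C(1+R_k)w_k^{-1/2}.\tag{18}
$$
The same reasoning gives $s_k\to0$ for every $\beta>1$.

At an update,
$$
\chi_{k+1}\le\beta\|s_{k+1}\|+\|s_k\|,\tag{19}
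$$
which tends to zero. To cover the other iterations, put
$$
F=(f_0-\inf\nolimits_Zf_0)/w+\tfrac12\|v+s\|^2 .
$$
This quantity does not increase between updates. Across an update, $F_{k+1}\le F_k/\beta+o(1)$. Thus $F_k\to0$, and so $\chi_k\to0$. ∎

The example and these lemmas combine into the main result.

**Theorem 2 (Exact Condition for the Feasibility Guarantee).** *For parameters as in Section II-B, SCvx\* has the feasibility guarantee if and only if*
$$
r_{\min}=0,\qquad w_{\max}=\infty,\qquad \beta>2 .
$$

*Proof.* Sufficiency is Lemma 7. For necessity, choose $r^{(1)}$ satisfying (3) and rescale the cost as in Remark 2. If $r_{\min}>0$, apply Theorem 1(a). If $r_{\min}=0$ and either $w_{\max}<\infty$ or $\beta\le2$, then Theorem 1(b) gives runs with $\limsup\chi_k\ge\limsup A_j>0$. ∎

**Remark 3 (Relation to the proof in [1]).** Theorem 1(a) shows that a positive floor can prevent the eventual acceptance asserted in Lemma 4 of [1]. Removing the floor restores acceptance. However, the AL convergence result used in [1] requires bounded multipliers and asymptotically stationary points. The test $|\Delta J|<\delta$ ensures neither.

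### B. Convergence Rate

Let $\chi_{[i]}$ be the violation at the point where the $i$-th update is made.

**Theorem 3 (Rate with and without a Reset).** *Let $r_{\min}=0$ and $w_{\max}=\infty$.*

*(a) For every $\beta>2$, there are $c,p>0$ such that the runs of Theorem 1(b) satisfy $\chi_{[i]}\ge c\,i^{-p}$ for infinitely many $i$. Their multipliers are unbounded.*

*(b) For every $\beta>1$, under Assumption 1, each run of the reset variant satisfies $\chi_{[i]}=O(\beta^{-i/2})$.*

*Proof.* For (a), consider the update that follows rest state $j+1$. Its violation is at least $A_{j+1}\ge c(\beta-1)^{-j}$. By (12), its index satisfies $i\ge M_j\ge(1+c_1)^{j-1}$. The bound follows with $p=\log(\beta-1)/\log(1+c_1)$. At that rest state,
$$
|\lambda|=wA_{j+1}\ge c\,\beta^{M_j}(\beta-1)^{-j}\to\infty .
$$

For (b), $R_k$ is bounded by Lemma 7. By (18), the quantity $T=\sqrt w\,\|s\|$ satisfies $T_{k+1}\le(T_k+C)/\sqrt\beta$ at every late update. Hence $T$ is bounded, and (19) gives the claim. ∎

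**Remark 4 (The stricter update test).** To obtain linear or superlinear convergence of the multipliers, [1, Sec. IV-B] adds the requirement $|\Delta J|\le\eta\chi(z_*)$, with $\eta>0$ fixed at the first update. For small $b$, every later update in Theorem 1(b) meets this requirement. Indeed, the updates in swing $j$ have $\chi(z_*)\ge A_j/2$. In the first swing their $\Delta J$ is uniformly small, by Step 1 of Lemma 4, (8) and the decay of $\delta$. In later swings, $\Delta J<\delta\le C\gamma^{M_{j-1}}\le\eta A_j/2$. The added requirement therefore does not prevent these multipliers from being unbounded.

## V. Numerical Example

The analysis above takes $\rho_0>0$, as does the theory in [1]. The experiments in [1] use $\rho_0=0$, together with
$$
(\rho_1,\rho_2)=(0.25,0.7),\quad(\alpha_1,\alpha_2,\beta,\gamma)=(2,3,2,0.9),\quad(r^{(1)},r_{\min},r_{\max})=(0.1,10^{-10},10).
$$
The following exact computation shows that these values, with the weight uncapped, also lack the feasibility guarantee. It exploits the acceptance of steps without sufficient decrease, a known weakness of trust region methods [13].

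Take $Z=\mathbb R$, $f_0=0$ and $g(z)=\psi(t)$, where $t=100z$. Let $\psi$ be smooth and odd, with $\psi'>0$ everywhere and $\psi(t)=t$ for $|t|\ge2$. At $t=\frac12,1,\frac54,\frac32$, prescribe $\psi(t)=t$ and $\psi'(t)=\frac12,3,5,2$, respectively. Assumption 1 holds.

With an inactive trust region, the trial point is $t-(\psi(t)+s)/\psi'(t)$. Table I lists the run from $t=5/4$, for any $w^{(1)}$.

**Table I. An infeasible cycle with $\rho_0=0$**

| $k$ | $t$ | $s$ | next $t$ | $\Delta J/w$ | $\rho$ | update |
|---|---|---|---|---|---|---|
| 1 | 5/4 | 0 | 1 | 9/32 | 9/25 | yes |
| 2 | 1 | 1/2 | 1/2 | 5/8 | 5/9 | no |
| 3 | 1/2 | 1/2 | −3/2 | 0 | 0 | yes |
| 4 | −3/2 | −1/2 | −1/2 | 3/2 | 3/4 | no |
| 5 | −1/2 | −1/2 | 3/2 | 0 | 0 | yes |
| 6 | 3/2 | 1/2 | 1/2 | 3/2 | 3/4 | no |

After the first iteration, $0<\varepsilon\le9/64$, which justifies the last column. The radius never falls below $0.05$, and every step in $z$ has length at most $0.02$. Rows 3–6 therefore repeat forever, with $\chi\ge1/2$. Unlike Theorem 1, this example concerns a single initial guess.

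## VI. Conclusions

On regular problems and with a positive acceptance threshold, SCvx\* guarantees feasibility exactly when its radius has no floor, its weight has no cap, and $\beta>2$. The constant $2$ is where the windup gain $1/(\beta-1)$ equals one. Above it, the violation can still decay sublinearly in the number of updates, with unbounded multipliers. With neither floor nor cap, resetting the radius after each update gives geometric decay of the violation for every $\beta>1$.
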